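# Time Warp Edit Distance: a Converse to the Metric Property

Claude

*Autonomous unpublished manuscript*

**Abstract**: Marteau showed that one particular warping recursion, the Time Warp Edit Distance (TWED), is a metric on time series. We keep its stiffness term, let the costs on sample values be arbitrary functions, and determine exactly when the result is a metric. Up to telescoping terms, the recursion must be an edit distance on segments whose costs obey explicit local inequalities. The characterization needs one mild hypothesis, which holds whenever the costs depend only on mutual distances in a normed space, and it is false without such a hypothesis. We also show that the move-split-merge metric is a TWED, and that TWED, suitably normalized, is the largest metric recursion below dynamic time warping that is invariant under reversal.

## I. Introduction

Dynamic time warping (DTW) [8] violates the triangle inequality. TWED [1][2] and the move-split-merge distance (MSM) [4] use the same three-move recursion with other costs, and each was proved to be a metric by a separate argument. Lau [3] extended the TWED theorem to samples in arbitrary metric spaces. These results give sufficient conditions only.

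Necessary and sufficient conditions are known for strings, even for the normalized edit distance [7]. Time series raise two further difficulties. Consecutive segments overlap, so a cost cannot be tested in isolation. Moreover, as in DTW and MSM, the cost of a deletion may depend on the other series. We prove the following statements, which to our knowledge are new apart from the classical sufficiency argument [6].

1. <u>Proposition 1</u> (main result): a necessary and sufficient condition for a warping recursion with positive stiffness to be a metric.
2. <u>Proposition 2</u>: the side hypothesis of Proposition 1 cannot be removed.
3. <u>Proposition 3</u>: MSM is a TWED, and exactly one rule extends it to a metric recursion on vector values.
4. <u>Proposition 4</u>: TWED extends to a metric with $r$-th power costs for every $r\ge1$, and this metric is optimal among recursions below DTW.

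## II. Definitions

Let $S$ be a nonempty set of values. Let $U$ be the set of nonempty series $A=((a_1,t_1),\dots,(a_p,t_p))$ with $a_i\in S$ and real time stamps $t_1<\dots<t_p$. A second series $B$ has samples $(b_j,u_j)$, $1\le j\le q$. A *segment* is a pair of consecutive samples or values. A *pseudometric* satisfies the metric axioms, except that distinct points may be at distance zero.

Fix a stiffness $\gamma\ge0$. A **warping recursion** is given by five arbitrary real-valued functions $I,V,H,M,J$. A *path* goes from cell $(1,1)$ to cell $(p,q)$ and pays as follows.

| Event | Value cost | Time cost |
|---|---|---|
| start | $I(a_1,b_1)$ | $\gamma\lvert t_1-u_1\rvert$ |
| deletion $(i-1,j)\to(i,j)$ | $V(a_{i-1},a_i;b_j)$ | $\gamma(t_i-t_{i-1})$ |
| deletion $(i,j-1)\to(i,j)$ | $H(b_{j-1},b_j;a_i)$ | $\gamma(u_j-u_{j-1})$ |
| match $(i-1,j-1)\to(i,j)$ | $M(a_{i-1}a_i,\,b_{j-1}b_j)$ | $\gamma\lvert t_{i-1}-u_{j-1}\rvert+\gamma\lvert t_i-u_j\rvert$ |
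| finish | $J(a_p,b_q)$ | $0$ |

We write $F(A,B)$ for the least cost of a path. No sign, symmetry or continuity is assumed of the five functions. In a normed space, TWED is the recursion $\delta_{\lambda,\gamma}$ with

$$I=\|a-b\|,\quad J=0,\quad V(a,a';b)=H(a,a';b)=\|a-a'\|+\lambda,\quad M(aa',bb')=\|a-b\|+\|a'-b'\|.$$

This is the initialization of [2]. The one printed in [1] omits $\lambda$ from the distance to the empty series $\Omega$, which breaks the triangle inequality when $\lambda>0$. Indeed, let $A$ and $B$ have constant values $\lambda/2$ and $0$ at times $\eta,2\eta$. Their distance is then at least $\lambda$, while the route through $\Omega$ costs $\lambda/2+4\gamma\eta$.

Given $\theta:S^2\to\mathbb R$, a **telescoping change** adds $\theta$ to $I$, subtracts it from $J$, and adds $\theta(\text{new values})-\theta(\text{old values})$ to every step. It preserves the cost of every path. This is the usual reweighting of shortest path problems [11].

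For a function $f$ of two variables, put $\Delta f(a,b,c)=f(a,b)+f(b,c)-f(a,c)$.

## III. Proposition 1: which warping recursions are metrics

*Proposition 1:* Fix $\gamma>0$ and assume at least one of the following.

- **(i)** $S$ is a real vector space and, for every $z\in S$, $F$ is unchanged when each value $x$ of both series is replaced by $z-x$.
- **(ii)** The function $d_0=I+J$ has medians: for all $a,b,c$, some $z$ satisfies $\Delta d_0(a,z,b)=\Delta d_0(b,z,c)=\Delta d_0(c,z,a)=0$.
- **(iii)** Deletions commute: $V(a,a';b)+H(b,b';a')=H(b,b';a)+V(a,a';b')$ for all $a,a',b,b'$.

Then $F$ is a pseudometric on $U$ **if and only if**, after a telescoping change,

- **(C1)** $V(a,a';b)=H(a,a';b)=G(aa')$ for a function $G$ that does not depend on $b$;
- **(C2)** $I$ and $J$ are pseudometrics on $S$, and $M$ is a pseudometric on $S^2$;
- **(C3)** $0\le G(s)\le M(s,s')+G(s')$ for all $s,s'\in S^2$.

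These $I,J,G,M$ are uniquely determined by $F$. Furthermore, $F$ is a metric exactly when the value cost of the all-match path is positive for any two distinct value sequences of equal length. This holds in particular when $I+J$ and $M$ are metrics.

Hypothesis (i) covers all costs that are functions of the mutual distances between the values involved, in any normed space. Hypothesis (ii) puts no restriction on $V,H,M$ when $d_0$ is the usual distance on $\mathbb R$, or the $L_1$ or $L_\infty$ distance on $\mathbb R^k$. Hypothesis (iii) covers the costs of TWED on any metric space of values.

*Proof:*

### Step 1: the conditions are sufficient

The following lemma is the classical composition of alignments (see [6], and [1][3] for TWED), combined with Minkowski's inequality.

**Lemma.** Let $m$ be a pseudometric on a set $\Sigma$, let $h\ge0$ be 1-Lipschitz for $m$, and let $r\ge1$. To an increasing partial matching between two words over $\Sigma$, associate the vector with an entry $m(s,s')$ for each matched pair and an entry $h(s)$ for each unmatched letter. The least $\ell_r$ norm of this vector is a pseudometric on words.

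*Proof.* Only the triangle inequality needs an argument. Take matchings between words $P,P'$ and between $P',P''$. The components of their union have the forms $s\!-\!s'\!-\!s''$, $s\!-\!s'$, $s'\!-\!s''$, or a single letter. Match $s$ with $s''$ in each component of the first form. This gives an increasing matching between $P$ and $P''$.

Each component contributes at most one entry to each of the three vectors. Call these entries $x,y,z$, with $0$ for a missing entry. Then $z\le x+y$. For the first form this is the triangle inequality of $m$, for the next two it is the Lipschitz condition, and for single letters it is immediate. Minkowski's inequality concludes. □

Assume (C1)–(C3). Apply the lemma with $r=1$ to time-stamped segments, taking for $m$ and $h$ the full match and deletion costs. The Lipschitz condition follows from (C3) and

$$|(t'-t)-(u'-u)|\le|t-u|+|t'-u'|.$$

Adding the start and finish costs, which are pseudometrics, shows that $F$ is a pseudometric. Every deletion has positive time cost, so a path of cost zero consists of matches between equal time stamps. This gives the criterion for $F$ to be a metric.

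From now on we assume that $F$ is a pseudometric.

### Step 2: time stamps can force matches

A *block word* $A^1|\cdots|A^n$ is a value sequence cut into $n$ nonempty blocks. For two block words with $n$ blocks each, call a path *admissible* if, for every $k$, it matches the two segments that cross the $k$-th cuts. Let $F^\circ$ be the least value cost of an admissible path.

Give the $i$-th value of block $k$ the time stamp $kL+i\eta$. As $\eta\downarrow0$, the time cost of an admissible path tends to $0$. That of any other path tends to at least $\gamma L$, because it deletes a crossing segment or matches it to a segment with different block indices. Hence, for any finite collection of block words and $L$ large enough, $F$ tends to $F^\circ$.

Thus $F^\circ$ is a pseudometric on words with $n$ blocks. Under (i), it inherits the invariance of $F$. Words written without bars have one block.

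### Step 3: the form of the deletion cost

Make the telescoping change $\theta=J$. Now $J=0$, and $I(a,b)=d_0(a,b)=F^\circ(a,b)$ is a pseudometric. The equality $F^\circ(aa',b)=F^\circ(b,aa')$ gives $H=V$.

Fix $o\in S$. Let $A_N$ go $N$ times around a closed walk $x_0,x_1,\dots,x_k=x_0$. Then

$$F^\circ(A_N,b)=d_0(x_0,b)+N\sum_{i=1}^kV(x_{i-1},x_i;b).$$

Since $|F^\circ(A_N,b)-F^\circ(A_N,o)|\le d_0(b,o)$ for all $N$,

$$\text{the sum of }V(\cdot,\cdot\,;b)\text{ around a closed walk does not depend on }b.\tag{1}$$

Put $g(a,a')=V(a,a';o)$ and $\alpha(a,b)=V(o,a;b)-g(o,a)$. Applying (1) to the walks $o,a,a',o$ and $o,a',o$ gives

$$V(a,a';b)=g(a,a')+\alpha(a',b)-\alpha(a,b).$$

Replacing $\alpha(a,b)$ by $\alpha(a,b)-\alpha(b,b)$ preserves this identity, so we may assume $\alpha(b,b)=0$.

Make a second telescoping change, with $\theta(a,b)=-\tfrac12(\alpha(a,b)+\alpha(b,a))$. Afterwards $I$ and $J$ are symmetric and vanish on the diagonal, and

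$$V(a,a';b)=H(a,a';b)=g(a,a')+\varphi(a',b)-\varphi(a,b),\tag{2}$$

where $\varphi=\alpha+\theta$ is antisymmetric. Define

$$K(a,b,c)=\varphi(a,b)+\varphi(b,c)+\varphi(c,a).$$

This function changes sign when two arguments are exchanged.

### Step 4: the start and finish costs

When one word is a single value there is only one path. Hence (2) gives

$$F^\circ(ab,b)+F^\circ(b,c)-F^\circ(ab,c)=\Delta I(a,b,c)-K(a,b,c),\tag{3}$$

$$F^\circ(ba,b)+F^\circ(b,c)-F^\circ(ba,c)=\Delta J(a,b,c)+K(a,b,c).$$

Both left sides are nonnegative. Exchanging $a$ and $c$ preserves $\Delta I$ and $\Delta J$ and negates $K$. Therefore $|K|\le\Delta I$ and $|K|\le\Delta J$. So $I$ and $J$ are pseudometrics, and

$$2|K(a,b,c)|\le\Delta d_0(a,b,c).\tag{4}$$

Subtracting (3) from its version with $a$ and $c$ exchanged also expresses $K$ in terms of $F^\circ$ alone.

### Step 5: $K$ vanishes

*Under (i).* By the last remark, $K$ is invariant under point reflections, and hence under translations. Let $x,y,z$ be the midpoints of $ab$, $bc$, $ca$. The reflection through $x$ gives $K(a,x,b)=K(b,x,a)$, so $K(a,x,b)=0$. In other words $\varphi(a,b)=\varphi(a,x)+\varphi(x,b)$, and likewise on the other two sides. Consequently

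$$K(a,b,c)=K(a,x,z)+K(x,b,y)+K(z,y,c)+K(y,z,x).$$

The second and third triples on the right are translates of $(a,x,z)$. The fourth is its image under $v\mapsto x+z-v$. Thus $K(a,b,c)=4K(a,x,z)$, and by iteration

$$K(a,a+2^nv,a+2^nw)=4^nK(a,a+v,a+w).$$

Since $d_0$ is a translation-invariant pseudometric, (4) bounds the left side by $O(2^n)$. Hence $K=0$.

*Under (ii).* For a median $z$ of $a,b,c$, we have

$$K(a,b,c)=-K(a,z,b)-K(b,z,c)-K(c,z,a),$$

and each term on the right vanishes by (4).

*Under (iii).* Telescoping changes preserve (iii). Substituting (2) into (iii) with $a'=b'=c$ gives $K(a,b,c)=0$.

In all three cases $\varphi(a,b)=\varphi(a,o)-\varphi(b,o)$. So (2) gives (C1), with

$$G(aa')=g(a,a')+\varphi(a',o)-\varphi(a,o).$$

### Step 6: the match cost is a pseudometric

We have

$$F^\circ(a|a',\,b|b')=I(a,b)+M(aa',bb')+J(a',b').\tag{5}$$

So $M$ is symmetric and vanishes on the diagonal. For the triangle inequality, take

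$$A=b\,|\,ba\,|\,a'b'\,|\,b',\qquad B=b\,|\,b\,|\,b'\,|\,b',\qquad C=bc\,|\,c\,|\,c'\,|\,c'b'.$$

In each block, only one of these words has two values, so each pair has exactly one admissible path. All start and finish costs vanish. Put

$$x=G(ba)+G(a'b'),\qquad y=G(bc)+M(bb,cc)+M(b'b',c'c')+G(c'b').$$

Then

$$F^\circ(A,B)=x+M(aa',bb'),\qquad F^\circ(B,C)=y+M(bb',cc'),$$

$$F^\circ(A,C)=x+y+M(aa',cc').$$

The triangle inequality for $F^\circ$ yields that for $M$. This completes (C2).

### Step 7: the deletion inequalities, and uniqueness

Deleting both segments gives $0=F^\circ(bb',bb')\le2G(bb')$. Next take the one-block words $A=baa'b'$, $B=bb'$ and $C=b$. With $x$ as above,

$$F^\circ(A,B)\le x+M(aa',bb'),\qquad F^\circ(B,C)=G(bb')+J(b',b),$$

$$F^\circ(A,C)=x+G(aa')+J(b',b).$$

The triangle inequality gives (C3).

Finally,

$$F^\circ(ab,b)=I(a,b)+G(ab),\quad F^\circ(ab,a)=G(ab)+J(a,b),\quad F^\circ(a,b)=I(a,b)+J(a,b).$$

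These equations determine $I$, $J$ and $G$, and then (5) determines $M$. □

*Remark.* The uniqueness argument uses only (C1) and the fact that $I,J$ are symmetric and vanish on the diagonal. Costs already of this shape can therefore be tested directly. For example, modify TWED on $\mathbb R^k$ by taking

$$M=m_0\|a-b\|+m_1\|a'-b'\|,\qquad G=\mu\|a-a'\|+\lambda,\qquad m_0,m_1>0.$$

The result is a metric if and only if $\lambda\ge0$ and $0\le\mu\le\min(m_0,m_1)$. Marteau's theorem is the "if" direction at the boundary point $m_0=m_1=\mu=1$.

## IV. Proposition 2: the side hypothesis cannot be removed

*Proposition 2:* Let $S=\mathbb R$, $\gamma>0$, $\varepsilon=1/100$ and $\varphi(a,b)=\varepsilon\operatorname{sgn}(b-a)$. Let $I,J,M$ be the discrete metrics, with values $0$ and $1$, and let

$$V(a,a';b)=H(a,a';b)=1+\varphi(a',b)-\varphi(a,b).$$

Then $F$ is a metric on $U$, and no costs satisfying (C1)–(C3) produce it. In particular, the reflections in (i) cannot be replaced by translations.

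*Proof:* The costs have the form (2), with $K(0,1,2)=\varepsilon$. By (3), $K$ is determined by $F$, and it vanishes for costs satisfying (C1)–(C3). This proves the second claim. Symmetry and definiteness are clear, so it remains to prove the triangle inequality.

Traverse optimal paths for $(A,B)$ and $(B,C)$ together. A *stage* consists of the deletions in $A$ and $C$ made at a fixed index of $B$. A *transition* is the start, the finish, or a pair of steps that advances $B$.

We build a path for $(A,C)$. At a transition, two matches give a match, one match gives a deletion, and no match gives no step. In a stage we perform the same deletions, with either those of $A$ first or those of $C$ first.

The *surplus* of a stage or transition is its cost in the two given paths minus its cost in the new one. Time costs have nonnegative surplus, as in Step 1. Split the remaining surplus into the $\varphi$-terms and an integer part. The integer part is zero in a stage and nonnegative in a transition. The $\varphi$-terms total at most $4\varepsilon$ in absolute value in a transition. They total at most $8\varepsilon$ in a stage, because each of its four runs of deletions telescopes.

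Call a transition *tight* if its integer part is zero. In a tight transition, the value segment of $B$ equals that of $A$ or that of $C$ (at the start or finish, the same holds for the single values). So its $\varphi$-terms cancel, and $b\in\{a,c\}$ at each of its ends.

Consider a stage that leads from $(a,b,c)$ to $(a',b,c')$ between two tight transitions. By symmetry assume $c=b$, and delete in $A$ first. The surplus is

$$\varphi(c',b)-\varphi(c',a')+\varphi(b,a')=K(c',b,a'),$$

which is zero because $b\in\{a',c'\}$.

Charge every other stage to an adjacent transition that is not tight. Such a transition keeps a surplus of at least $1-4\varepsilon-16\varepsilon>0$. The total surplus is therefore nonnegative. □

## V. Proposition 3: move-split-merge is a TWED

Let $(S,d)$ be a metric space and $\omega\ge0$. Consider the recursion

$$I=d,\quad J=0,\quad M(aa',bb')=d(a',b'),\quad V(a,a';b)=H(a,a';b)=\omega+Q(a';a,b).\tag{6}$$

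The distance $\mathrm{MSM}_\omega$ of [4] is the case $S=\mathbb R$, $\gamma=0$, with $Q(x;y,z)$ the distance from $x$ to the interval with ends $y,z$. This function satisfies

$$Q(x;y,z)=Q(x;z,y),\qquad Q(x;y,x)=0,\qquad Q(x;y,y)=d(x,y).\tag{7}$$

*Proposition 3:* Let $\gamma\ge0$ and let $Q$ satisfy (7). The recursion (6) is a pseudometric if and only if $Q$ is the Gromov product

$$Q(x;y,z)=\tfrac12\big(d(x,y)+d(x,z)-d(y,z)\big).\tag{8}$$

Moreover, all real-valued series satisfy

$$2\,\mathrm{MSM}_\omega(A,B)=\delta_{2\omega,0}(A,B)+|a_p-b_q|.$$

*Proof:* Suppose that (6) is a pseudometric. Statement (1) used only one-block words and none of (i)–(iii), so it holds for every $\gamma\ge0$. Apply it to the walk $x,y,x$, with $b=z$ and with $b=y$. By (7),

$$Q(x;y,z)+Q(y;x,z)=d(x,y).$$

The three such equations for the pairs in $\{x,y,z\}$ have the unique solution (8).

Conversely, assume (8) and make the telescoping change $\theta=-d/2$. The costs become

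$$I=J=\tfrac12d,\qquad G(aa')=\omega+\tfrac12d(a,a'),\qquad M(aa',bb')=\tfrac12\big(d(a,b)+d(a',b')\big).$$

By Step 1, $F$ is a pseudometric. Doubled, these are the value costs of TWED with $\lambda=2\omega$, plus a finish cost $d(a_p,b_q)$. On the real line, (8) is the distance to the interval, which gives the identity. □

With (8), the recursion (6) visibly separates distinct value sequences when $\omega>0$. The multivariate MSM of [5] instead sets $Q=0$ on the Euclidean ball with diameter $yz$, and uses the distance to the nearer of $y,z$ outside that ball. This rule satisfies (7) but not (8) in dimension at least two, so it violates the triangle inequality.

## VI. Proposition 4: TWED is optimal below dynamic time warping

Metrics that approximate DTW are useful in clustering; for instance, [10] uses a path metric on a finite data set. We identify the best one that a warping recursion can compute.

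In this section samples lie in a metric space $(X,d)$, all nonempty finite sequences are allowed, and there is no separate time cost. Time stamps may be included in $X$. Fix $r\ge1$ and $\omega\ge0$. DTW with the additive penalty of [9] is defined by

$$W_r(A,B)^r=\min_{\text{paths }\pi}\Big(\sum_{(i,j)\in\pi}d(a_i,b_j)^r+\omega\cdot\#\{\text{deletion steps of }\pi\}\Big).$$

Let $w(a,a')=\inf_{z\in X}\frac12\big(d(a,z)^r+d(a',z)^r\big)$. By convexity $w\ge(d/2)^r$, with equality if $r=1$ or if $X$ is a normed space. Define $\sigma_r^r$ to be the recursion with

$$I=J=\tfrac12d^r,\qquad G=w+\omega,\qquad M(aa',bb')=\tfrac12\big(d(a,b)^r+d(a',b')^r\big).$$

A deleted segment thus pays for its distance to the diagonal of $X^2$, a device familiar from persistence diagrams [12]. Write $\overline A$ for the reversal of $A$.

*Proposition 4:*

**(a)** $\sigma_r$ is a pseudometric and $\sigma_r\le W_r$. It is a metric if $\omega>0$. For $\omega=0$ it is a metric on sequences with no two equal consecutive samples.

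**(b)** Let $F\ge0$ be any warping recursion such that $F^{1/r}$ is a pseudometric, $F^{1/r}\le W_r$, and $F(a,b)=d(a,b)^r$ for single samples. Then

$$F(A,B)+F(\overline A,\overline B)\le2\,\sigma_r(A,B)^r.$$

Hence no such recursion other than $\sigma_r^r$ dominates $\sigma_r^r$, and $\sigma_r^r$ is the largest of those invariant under reversal.

*Proof:* (a) The function $m=M^{1/r}$ is a metric on $X^2$. The function $w^{1/r}$ is the $m$-distance to the diagonal, so it is 1-Lipschitz. Since $x\mapsto(x^r+\omega)^{1/r}$ is 1-Lipschitz on $[0,\infty)$, so is $(w+\omega)^{1/r}$. The lemma, followed by Minkowski's inequality for the start and finish terms, shows that $\sigma_r$ is a pseudometric. In the two stated cases every deletion has positive cost, which gives definiteness.

Rewrite the cost of a path in $W_r^r$ by giving half of each cell's cost to the event that enters it and half to the event that leaves it. Start, finish and matches then cost the same as in $\sigma_r^r$, and deletions cost at least $w+\omega$. Hence $\sigma_r\le W_r$.

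(b) Fix an optimal path for $\sigma_r(A,B)$. For each of its steps, let $\Phi$ be the least total of the step costs of $F$ along a route between the two cells. Let $\overline\Phi$ be the same quantity for the reversed step in $(\overline A,\overline B)$. Concatenating these routes and using $I+J=d^r$ for $F$, we obtain

$$F(A,B)+F(\overline A,\overline B)\le d(a_1,b_1)^r+d(a_p,b_q)^r+\sum_{\text{steps}}(\Phi+\overline\Phi).\tag{9}$$

For a match of $aa'$ with $bb'$, put $D=d(a,b)^r+d(a',b')^r$. Since $F\le W_r^r$,

$$\Phi+\overline\Phi=F(aa',bb')+F(a'a,b'b)-D\le D.$$

For a deletion of $aa'$ against $b$, let $A_N=a(a'a)^N$. Then $F(A_N,b)=d(a,b)^r+N(\Phi+\overline\Phi)$. For every $z\in X$, the triangle inequality and $F\le W_r^r$ give

$$F(A_N,b)^{1/r}\le\Big(d(a,z)^r+N\big(d(a,z)^r+d(a',z)^r+2\omega\big)\Big)^{1/r}+d(z,b).$$

Divide by $N^{1/r}$, let $N\to\infty$, and take the infimum over $z$. This yields $\Phi+\overline\Phi\le2(w(a,a')+\omega)$. Deletions in $B$ are treated symmetrically. The right side of (9) is therefore at most $2\sigma_r(A,B)^r$. □

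For $r=1$, $\lambda=2\omega$ and the sample distance $d=\|a-b\|+\gamma|t-u|$, the quantity $2\sigma_1$ is $\delta_{\lambda,\gamma}$ plus the distance between the last samples. Thus $\delta_{\lambda,\gamma}\le2W_1$ for series of any lengths. This strengthens the bound of [1] by twice the $L_1$ distance.

## VII. Conclusion

The metric property of TWED has a converse. We have shown that:

- with positive stiffness, and under any of (i)–(iii), the pseudometric warping recursions are exactly the segment edit distances (C1)–(C3);
- other metric recursions exist when (i)–(iii) all fail;
- MSM is half of TWED with zero stiffness, up to a term at the last samples;
- for every exponent $r\ge1$, a version of TWED is the largest reversal-invariant metric recursion below DTW that agrees with it on single samples.

The converse relies on the time costs of TWED and on freely chosen time stamps. It does not settle the case of zero stiffness, or that of a fixed sampling rate.
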